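\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amssymb,latexsym}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\def\bp{\noindent{\it Proof.}\ }
\def\ep{\hfill $\Box$\medskip}
\def\R{{\mathbb R}}
\def\E{{\rm E}}
\def\PP{{\rm P}}
\def\one{{\mathbf 1}}

\begin{document}

\begin{frontmatter}

\title{On the performance of flow-aware CSMA near and above capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In flow-aware CSMA, every file transfer contends for the radio channel on its own. Bonald and Feuillet proved that, for exponential flow sizes, this scheme is stable at any load below 1. We keep their other assumptions (finite conflict graph, Poisson arrivals, time-scale separation) and allow any flow sizes with a finite moment of order $1+\delta$, $\delta>0$. We prove that at load $1-\epsilon$ the number of flows, and the ratio of the duration of a flow to its size, are at most {\it polynomial} in $1/\epsilon$, with stretched exponential tails. The degree depends only on $\delta$ and on the number $K$ of links. It is not explicit, and it cannot be less than $K-1$. We also prove that, above capacity, the backlog measured in transmission time grows at the lowest rate that any scheduler can achieve.
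\end{abstract}

\end{frontmatter}

\section{Introduction}

Under CSMA (Carrier Sense Multiple Access), a transmitter waits for a random time, listens to the channel, and sends a packet if none of its neighbours is transmitting. When each link runs one copy of this algorithm, links with many neighbours are starved and part of the capacity is lost. Bonald and Feuillet \cite{BF10} showed that the loss disappears if one copy is run per {\it flow}, that is, per file transfer. For Poisson arrivals and exponential flow sizes, and under time-scale separation, this flow-aware CSMA is stable on every conflict graph as soon as the load is less than 1.

Stability says little about what a user experiences. Consider a central access point that interferes with several others, which do not interfere with each other. The center gets a sizeable share of the channel only when its number of flows is comparable to the {\it product} of the numbers of flows at its neighbours. Congestion is thus multiplied from link to link, and in a general graph these multiplications might feed one another. The proof of \cite{BF10} leaves room for this: at load $1-\epsilon$, its drift estimate becomes negative only when the number of flows is exponential in $1/\epsilon$. Moreover, real flow sizes are heavy-tailed, and a few very long flows suffice to start the multiplication. It is then not even clear that the mean flow duration is finite. Non-exponential sizes and throughput bounds are the two theoretical problems left open in the conclusion of \cite{BF10}.

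Our main result addresses both. We keep the model of \cite{BF10}, but only require the flow sizes to have a finite moment of order $1+\delta$. We prove that, at load $1-\epsilon$, the network is stable and the total number of flows $|X|$ satisfies
$$
\PP(|X|>n)\le \exp(-n^{1/\beta})\qquad\mbox{for all }n\ge C\epsilon^{-\beta}.
$$
The exponent $\beta$ depends only on $\delta$ and on the number of links. The constant $C$ depends in addition on bounds on the traffic and backoff parameters, but not on the way the boundary of the capacity region is approached. A bound of the same form holds for the duration of a flow divided by its size. Hence the mean throughput on every link is at least of the order of a fixed power of $\epsilon$, and the number of flows has finite moments of all orders, even when the sizes have infinite variance. The same method shows that the algorithm remains optimal above capacity, in the sense that no scheduler performs more useful transmission in the long run.

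Section 2 reviews earlier work and Section 3 describes the model. Section 4 gives lower bounds for star networks, which show that the above estimate has the right form. The main theorem is proved in Section 5. Flow durations and overload are the subject of Section 6, and Section 7 lists open questions.

\section{Related work}

Tassiulas and Ephremides \cite{TE92} proved that maximal weight scheduling is stable throughout the interior of the capacity region. Adaptive versions of CSMA with this property at packet level were found by Jiang and Walrand \cite{JW10} and by Shah and Shin \cite{SS12}, among others. At flow level, the theorem of \cite{BF10} was extended to several channels in \cite{BF12}. Bouman, Borst and van Leeuwaarden \cite{BBL10} studied a slotted analogue in continuous space. Ghaderi, Ji and Srikant \cite{GJS12} proved the flow-level stability of related algorithms with logarithmic weights, for file sizes that are bounded or are mixtures of geometric variables. They use the fact that the logarithm of a queue length is close to that of the corresponding workload, and so do we. These results concern stability, and give no polynomial bound in $1/\epsilon$ for flow-aware CSMA.

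Much of what is known about delay is negative. Without time-scale separation, the slowly varying access rules known to be optimal can produce queues that are exponential in $1/\epsilon$ \cite{BBL13}, while aggressive rules can be unstable \cite{GBW14}. Under maximal weight scheduling, heavy-tailed traffic at one queue makes a competing queue heavy-tailed \cite{JMMT10}. On the positive side, the bounds of Straszak and Vishnoi \cite{SV19} on maximum entropy distributions imply that suitably tuned {\it fixed} attempt rates, polynomial in $1/\epsilon$, approach any point of the capacity region within $\epsilon$. This does not say where an untuned random system settles. In overload, Shah and Wischik \cite{SW11} showed on fluid models that the throughput lost by maximal weight scheduling with weights $x^a$ vanishes as $a\to0$. Our Theorem 3 shows that flow-aware CSMA attains this limit.

The proof replaces the entropy function of \cite{BF10} by a function whose gradient is a {\it rounded} version of the logarithm of the workload. This idea comes from the theory of chemical reaction networks, where one looks for surfaces whose normal follows a polyhedral fan in logarithmic coordinates \cite{CNP13,C15}. The formulation of Lemma 1, with a tolerance that depends arbitrarily on the slope, is modelled on a piecewise affine construction that we cite from memory \cite{O26}. We claim no novelty for that principle. The smooth version needed here is proved in full, and no result of these papers is used.

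\section{Model}

\paragraph{Wireless network}
The $K$ links are the vertices of a conflict graph. A {\it schedule} is a set of links, possibly empty, no two of which are adjacent. For a vector $h$ and a set of links $S$, we write
$$
h(S)=\sum_{k\in S}h_k,\qquad h^*=\max_{S\ {\rm schedule}}h(S),\qquad |h|=\sum_k|h_k|,\qquad \|h\|=\max_k|h_k|.
$$

\paragraph{Traffic}
Flows arrive at link $k$ as a Poisson process of intensity $\lambda_k>0$. Their sizes are independent copies of a positive variable $\sigma_k$ with finite mean. The arrival processes and the sizes are mutually independent. Sizes are measured in transmission time, that is, in bits divided by the physical rate of the link, so that physical rates are arbitrary and no longer appear. The traffic intensity of link $k$ is $\rho_k=\lambda_k\E[\sigma_k]$.

\paragraph{Capacity region}
The capacity region $\mathcal C$ is the convex hull of the indicator vectors of the schedules. The {\it load} $\ell$ is the least number such that $\rho\in\ell\,\mathcal C$. Thus $\rho$ is interior to $\mathcal C$ if and only if $\ell<1$, and
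\begin{equation}\label{eq:load}
h\cdot\rho\le \ell\, h^*\qquad\mbox{for all }h\in\R_+^K.
\end{equation}

\paragraph{Flow-aware CSMA}
Let $x_k$ be the number of flows at link $k$, and let $\alpha_k>0$ be the mean packet transmission time divided by the mean backoff time. As in \cite{BF10}, we assume time-scale separation: in state $x$, schedule $S$ is used for the fraction of time
$$
p_S(x)=\frac{w_S(x)}{Z(x)},\qquad\mbox{where}\quad w_S(x)=\prod_{k\in S}\alpha_kx_k,\quad Z(x)=\sum_{S\ {\rm schedule}}w_S(x).
$$
Link $k$ is served at rate $\phi_k(x)=\sum_{S\ni k}p_S(x)$, and this rate is shared equally by its flows. A flow leaves when it has received an amount of service equal to its size.

We fix a number $A\ge1$ such that
\begin{equation}\label{eq:A}
\lambda_k\le A,\qquad \rho_k\le A,\qquad 1/A\le\alpha_k\le A\qquad\mbox{for all }k.
\end{equation}
Since each single link is a schedule,
\begin{equation}\label{eq:Z}
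\frac{|x|}{A}\le Z(x)\le(1+A|x|)^K,\qquad \frac{\phi_k(x)}{x_k}\ge\frac1{AZ(x)}\quad\mbox{if }x_k>0.
\end{equation}

We shall need to disregard flows that receive little service. Draw $S$ according to $p(x)$, then one flow uniformly at each link of $S$. A given outcome has probability $\prod_{k\in S}\alpha_k/Z(x)$, and the service rate of a flow is the probability that it is drawn. Now mark some flows, let $\tilde x$ count the unmarked ones, and let $q$ be the probability that a marked flow is drawn. Then $q$ is at most the total service rate of the marked flows. Summing over the outcomes with no marked flow gives
\begin{equation}\label{eq:mark}
Z(\tilde x)=(1-q)Z(x),\qquad \frac{\phi_k(x)}{x_k}\ge(1-q)\frac{\phi_k(\tilde x)}{\tilde x_k}\quad\mbox{if }\tilde x_k>0.
\end{equation}

\paragraph{Stability condition}
Let $X(t)$ be the vector of the numbers of flows at time $t$. Arrivals start at time 0, and the network is empty before then. The full state, which includes the residual sizes, regenerates whenever the network empties. We call the network {\it stable} if the mean regeneration cycle is finite. For exponential sizes, this is the positive recurrence of $X(t)$. A cycle contains an independent exponential idle period, so its length has a density. The state of a stable network therefore converges in total variation to a steady state \cite[Chapter VI]{A03}.

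\section{The star network}

We first show what cannot be hoped for. The star has a center, link 0, in conflict with $d=K-1\ge1$ leaves, and no other conflict. We take $\alpha_k=1$ for all $k$, so that
$$
Z(x)=x_0+\prod_{k=1}^d(1+x_k).
$$

\begin{prop}
Consider the star in steady state.
\begin{itemize}
\item[(a)] Let the sizes be exponential with unit mean and let $\rho_k=(1-\epsilon)/2$ for all $k$, so that the load is $1-\epsilon<1$. There is $c>0$, depending only on $K$, such that
$$
\PP\left(1+X_0\ge c\,\epsilon^{-(K-1)}\right)\ge 1/8.
$$
\item[(b)] Let $\PP(\sigma_k>u)=u^{-a}$ for $u\ge1$, with $a>1$, and fix arrival rates for which the load is less than 1. There is $c'>0$ such that, for all large $n$,
$$
\PP(X_0>n)\ge\exp\left(-c'\,n^{1/(K-1)}\log n\right).
$$
\end{itemize}
\end{prop}

We defer the proof to the Appendix. By (a), the degree of a polynomial bound must grow with the number of links. By (b), the number of flows need not have an exponential tail when $K\ge3$, however small the load.

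\section{General networks}

\paragraph{Polynomial bound}
Up to the value of the exponent, no network behaves worse than the star.

\begin{theorem}
Let $\delta\in(0,1]$. There are $\beta=\beta(K,\delta)$ and $C=C(K,\delta,A)$ with the following property. Assume (\ref{eq:A}), assume that
\begin{equation}\label{eq:moment}
\lambda_k\E[\sigma_k^{1+\delta}]\le A\qquad\mbox{for all }k,
\end{equation}
and let the load be $1-\epsilon<1$. Then the network is stable and, at every time $t$ as well as in steady state,
\begin{equation}\label{eq:main}
\PP(|X(t)|>n)\le\exp(-n^{1/\beta})\qquad\mbox{for all }n\ge C\epsilon^{-\beta}.
\end{equation}
The bound at time $t$ still holds if one extra flow, with deterministic link, size and arrival time, is added to the traffic.
\end{theorem}

The proof has three steps. We build a test function, we use it to show that a lightly loaded state is followed by a period in which the network is mostly lightly loaded, and we chain such periods over decreasing time scales.

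\paragraph{Test function}
The algorithm selects schedules that {\it nearly} maximize the weight $\log x$. With a test function of gradient $\log x$, the resulting error is bounded, but it has to be compensated by a gain of only $\epsilon\log|x|$. We therefore round $\log x$ to a vector for which these schedules are {\it exactly} maximal. The next lemma shows that such a rounding can be realized by a gradient, up to a polynomially small error. We write $\log_Ty$ for the vector with components $\log y_k/\log T$.

\begin{lemma}
Let $d\ge0$ be an integer, let $a\in[0,1]$, and let $\theta:[0,a]^d\to(0,\infty)$ be any function. There is $\eta>0$ such that, for all large $T$, some continuously differentiable function $V$ on $(0,\infty)^d$ has the following properties at every $y\in[1,\infty)^d$ with $|y|\le T^{a+\eta}$:
\begin{itemize}
\item[(i)] $\big|V(y)-a|y|\big|\le T^{a-\eta}$;
\item[(ii)] $\|\nabla V(y)-\bar h\|\le T^{-\eta}$ for some convex combination $\bar h$ of elements of
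$$
H(y)=\left\{h\in[0,a]^d:\ \|h-\log_Ty\|\le\theta(h)-\eta\right\}.
$$
\end{itemize}
\end{lemma}

\bp
Note that the conclusion is preserved when $\eta$ is decreased. We argue by induction on $d$. For $d=0$ the cube is a single point, all norms are zero, and we take $V=0$ and $\eta$ equal to the value of $\theta$.

Let $d\ge1$. For $v\in[0,a]$ and $k\le d$, apply the induction hypothesis, with $v$ in place of $a$, to the restriction of $\theta$ to $\{h\in[0,v]^d:h_k=v\}$. This gives a number $\eta_v>0$, which we take to be the same for all $k$, and a function $V_{v,k}$ of $y_{-k}=(y_l)_{l\ne k}$. Put
$$
U_{v,k}(y)=V_{v,k}(y_{-k})-v|y_{-k}|.
$$

Choose $\tau_v\in(0,\eta_v/4]$, with $v+\tau_v<a$ if $v<a$. Finitely many of the intervals $(v-\tau_v,v+\tau_v)$, say those with $v\in F$, cover $[0,a]$, and necessarily $a\in F$. Choose $\tau>0$ such that $\tau\le\tau_v/2$ for all $v\in F$ and $v+\tau_v\le a-\tau$ for all $v\in F\setminus\{a\}$. The same intervals cover $[0,a+\tau]$. Let $(\chi_v)_{v\in F}$ be smooth non-negative functions, compactly supported in these intervals, whose sum is 1 on $[0,a+\tau]$. On $[0,a+\tau]$, the function $g=\sum_v v\chi_v$ takes values in $[0,a]$, and $g(s)=a$ whenever $s\ge a-\tau$. Define
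$$
\pi_{v,k}(y)=\chi_v(\log_T|y|)\frac{y_k}{|y|}
$$
and
$$
V(y)=a|y|+\int_{|y|}^{T^{a+\tau}}\big(a-g(\log_Tu)\big)\,du+\sum_{v\in F}\sum_{k=1}^d\pi_{v,k}(y)U_{v,k}(y).
$$

Let $y\in[1,\infty)^d$ with $|y|\le T^{a+\tau}$, and write $s=\log_T|y|$ and $\xi=\log_Ty$. The weights $\pi_{v,k}(y)$ sum to 1. Only those $v$ with $|s-v|<\tau_v$ contribute to the double sum or to its gradient. For such $v$ we have $|y_{-k}|\le T^{v+\eta_v}$, so the induction hypothesis applies at $y_{-k}$ and
\begin{equation}\label{eq:U}
|U_{v,k}(y)|\le T^{v-\eta_v}\le\min\left(T^{a-\tau},\,|y|T^{-\tau}\right).
\end{equation}
The integral lies between 0 and $T^{a-\tau}$. Hence $\big|V(y)-a|y|\big|\le2T^{a-\tau}$.

Next, $\|\nabla\pi_{v,k}(y)\|=O(1/|y|)$ uniformly in $T\ge e$. Using (\ref{eq:U}) and $g(s)=\sum_{v,k}v\,\pi_{v,k}(y)$, we obtain
\begin{equation}\label{eq:grad}
\nabla V(y)=\sum_{v,k}\pi_{v,k}(y)\big(v\one+\nabla U_{v,k}(y)\big)+O(T^{-\tau}),
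\end{equation}
where $\one=(1,\ldots,1)$. The vector $v\one+\nabla U_{v,k}(y)$ has $k$-th component $v$, and its other components are those of $\nabla V_{v,k}(y_{-k})$. It is thus within $T^{-\tau}$ of a convex combination of vectors $h\in[0,a]^d$ such that
$$
h_k=v,\qquad \theta(h)\ge\eta_v,\qquad |h_l-\xi_l|\le\theta(h)-\eta_v\quad\mbox{for }l\ne k.
$$
If $y_k\ge T^{-\tau}|y|$, then $|h_k-\xi_k|\le\tau_v+\tau\le\eta_v/2\le\theta(h)-\eta_v/2$, so these vectors satisfy $\|h-\xi\|\le\theta(h)-\tau$. The terms of (\ref{eq:grad}) with $y_k<T^{-\tau}|y|$ have total weight at most $dT^{-\tau}$. Removing them and renormalizing the weights changes the sum by $O(T^{-\tau})$. Both (i) and (ii) follow with $\eta=\tau/2$, for all large $T$.
\ep

Fix $\omega\in(0,1]$. We apply Lemma 1 with $d=K$, $a=1$, $\theta(0)=\omega$ and, for $h\ne0$,
\begin{equation}\label{eq:theta}
\theta(h)=\frac1K\min\big\{|h(S)-h(S')|:\ S,S'\subset\{1,\ldots,K\},\ h(S)\ne h(S')\big\}.
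\end{equation}
In particular, $\theta(h)\le h_k$ whenever $h_k>0$. The resulting $\eta$ depends only on $K$ and $\omega$, and we may assume $\eta\le\omega$. With each scale $T$ we associate
$$
b=T^{\eta/5}.
$$
In the next two lemmas, $C$ denotes constants that depend only on $K$, $\omega$ and $A$, and may change from line to line.

\paragraph{Drift over one period}
Call a time interval {\it regular} at scale $T$ if, in each of its subintervals of length $b^4$ and at each link $k$, at most $2Ab^4$ flows arrive, and those of size at most $b$ have total size at most $(\rho_k+1/b)b^4$.

\begin{lemma}
For $T\ge C$, any given interval of length $4T$ is regular at scale $T$ with probability at least $1-e^{-\sqrt b}$.
\end{lemma}

\bp
Let $Y$ be a compound Poisson variable with jumps in $[0,L]$ and mean at most $m$. For $u\in[0,1]$ we have $\log\E[e^{uY/L}]\le(u+u^2)\E[Y]/L$. Taking $u=z/(2m)$ yields
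\begin{equation}\label{eq:chernoff}
\PP(Y\ge\E[Y]+z)\le\exp\left(-\frac{z^2}{4Lm}\right),\qquad 0<z\le m.
\end{equation}
Every subinterval of length $b^4$ lies in one of at most $4T+1$ fixed intervals of length $b^4+1$. For each of these and each link, apply (\ref{eq:chernoff}) with $m=2Ab^4$. Take $L=1$ and $z=Ab^4/2$ for the number of flows, and $L=b$ and $z=b^3/2$ for the total size. The failure probability is at most $2K(4T+1)e^{-b/(32A)}$, which is less than $e^{-\sqrt b}$ for large $T$.
\ep

The following lemma is deterministic. It involves the quantity
\begin{equation}\label{eq:kappa}
\kappa=\min_{\phi\in\mathcal C}\sum_{k=1}^K(\rho_k-\phi_k)^+.
\end{equation}

\begin{lemma}
Let $T\ge C$, and let $J=(s,s']$ be regular at scale $T$, with length a positive multiple of $b^4$ and at most $4T$. Suppose that the flows present at time $s$ or arriving during $J$ are split into three classes:
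\begin{itemize}
\item at most $b$ {\rm long} flows, of arbitrary sizes;
\item {\rm medium} flows, of total size $M$;
\item {\rm short} flows, which arrive during $J$ and have size at most $b$.
\end{itemize}
Then:
\begin{itemize}
\item[(a)] the total residual size of the short flows at time $s'$ is at most $\kappa(s'-s)+C(M+T/b)$;
\item[(b)] if the load is $1-\epsilon<1$, the set of times $u\in J$ such that $Z(X(u))>T^{2K\omega}$ has measure at most $C(M+T/b)/\epsilon$.
\end{itemize}
\end{lemma}

\bp
Let $W_k(u)$ be the total residual size of the short flows at link $k$ at time $u$, so that $W(s)=0$, and let $y(u)=W(u)+b^4\one$. By regularity, $|y(u)|\le CT\le T^{1+\eta}$.

{\it Marked flows.} At time $u$, rank the short flows of link $k$ by decreasing residual size, and mark the flow of rank $i$ if $i>bW_k(u)$. Its residual size is then at most $W_k(u)/i<1/b$. Mark all medium flows as well. Let $q(u)$ and $\tilde x=\tilde x(u)$ be as in (\ref{eq:mark}). A short flow receives at most $1/b$ units of service while it is marked, and there are at most $CT$ short flows. Hence
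\begin{equation}\label{eq:q}
\int_Jq(u)\,du\le M+CT/b.
\end{equation}
There are at least $W_k(u)/b$ short flows at link $k$. The number $r_k$ of unmarked ones therefore satisfies
\begin{equation}\label{eq:r}
W_k(u)/b-1\le r_k\le bW_k(u),\qquad r_k\le\tilde x_k\le r_k+b.
\end{equation}

{\it One slot.} Cut $J$ into slots of length $b^4$ and consider one slot $I$. Let $\Delta W$ and $\Delta V$ be the increments of $W(u)$ and $V(y(u))$ over $I$. Within the slot, $W_k$ varies by at most $Cb^4$. By the mean value theorem, $\Delta V=\nabla V(z)\cdot\Delta W$ for some $z$ on the segment joining the initial and final values of $y$. Since $y_k\ge b^4$, we have $z_k/C\le y_k(u)\le Cz_k$ for all $u\in I$. By Lemma 1 (ii), there is $h\in H(z)$ such that
\begin{equation}\label{eq:mvt}
\Delta V\le h\cdot\Delta W+Cb^4T^{-\eta}.
\end{equation}

Let $\xi=\log_Tz$ and $u\in I$. By (\ref{eq:r}), $\tilde x_k\le by_k(u)\le Cbz_k$ for all $k$. If $h_k>0$, then $\xi_k\ge h_k-\theta(h)+\eta\ge\eta$, that is, $z_k\ge b^5$. For large $T$ this gives $W_k(u)\ge z_k/C$, so that by (\ref{eq:r}),
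\begin{equation}\label{eq:support}
\tilde x_k\ge r_k\ge\frac{z_k}{Cb}\quad\mbox{and}\quad\frac{r_k}{\tilde x_k}\ge1-\frac1b\qquad\mbox{whenever }h_k>0.
\end{equation}
Let $S^*$ be a schedule with $h(S^*)=h^*$. We may assume that $h_k>0$ for all $k\in S^*$. If $S$ is a schedule with $h(S)<h^*$, then by (\ref{eq:theta}),
$$
\xi(S^*)-\xi(S)\ge K\theta(h)-K(\theta(h)-\eta)=K\eta,
$$
and therefore
$$
p_S(\tilde x)\le\frac{w_S(\tilde x)}{w_{S^*}(\tilde x)}\le(Cb)^{2K}T^{-K\eta}\le\frac Cb.
$$
It follows that $h\cdot\phi(\tilde x)=\sum_Sp_S(\tilde x)h(S)\ge h^*-C/b$. Let $\mu_k(u)$ be the total service rate of the short flows at link $k$. By (\ref{eq:mark}), (\ref{eq:support}) and $h^*\le K$,
$$
h\cdot\mu(u)\ge(1-q(u))(1-1/b)\,h\cdot\phi(\tilde x)\ge h^*-C\big(q(u)+1/b\big).
$$
The short flows that arrive at link $k$ during $I$ have total size at most $(\rho_k+1/b)b^4$. Thus (\ref{eq:mvt}) gives
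$$
\Delta V\le b^4(h\cdot\rho-h^*)+C\int_I\big(q(u)+1/b\big)\,du.
$$

{\it Summation.} Write $h_I$ for the vector attached to slot $I$. By Lemma 1 (i), the increments $\Delta V$ sum to at least $|W(s')|-2T^{1-\eta}$. With (\ref{eq:q}), we obtain
\begin{equation}\label{eq:key}
|W(s')|+b^4\sum_I\big(h_I^*-h_I\cdot\rho\big)\le C(M+T/b).
\end{equation}
If $\phi$ attains the minimum in (\ref{eq:kappa}), then $h\cdot\rho-h^*\le h\cdot(\rho-\phi)\le\kappa$ for all $h\in[0,1]^K$. This proves (a).

Now let the load be $1-\epsilon<1$. By (\ref{eq:load}), $h_I^*-h_I\cdot\rho\ge\epsilon h_I^*\ge0$. If $h_I\ne0$, then $h_I^*\ge\|h_I\|\ge\theta(h_I)\ge\eta$. By (\ref{eq:key}), the slots with $h_I\ne0$ have total length at most $C(M+T/b)/\epsilon$. By (\ref{eq:q}), the times at which $q(u)>1/2$ have measure at most $C(M+T/b)$. At any other time $u\in J$, we have $0\in H(z)$, hence $\|z\|\le T^\omega$ and $\|\tilde x\|\le CbT^\omega$. Then (\ref{eq:Z}) and (\ref{eq:mark}) give
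$$
Z(X(u))\le2Z(\tilde x)\le C(bT^\omega)^K\le T^{2K\omega}
$$
for large $T$, because $b\le T^{\omega/5}$. This proves (b).
\ep

\paragraph{Proof of Theorem 1}
We take $\omega=\delta/(16K)$. Thus $\eta$ depends only on $K$ and $\delta$, and $C$ now denotes constants that depend only on $K$, $\delta$ and $A$. Fix a time $t$ and a scale
\begin{equation}\label{eq:T0}
T_0\ge C_0\,\epsilon^{-5/(\eta\delta)},
\end{equation}
where $C_0=C_0(K,\delta,A)$ is large enough for all the estimates below. For $j\ge0$, let
$$
T_j=2^jT_0,\qquad b_j=T_j^{\eta/5}\le T_j^{\delta/80},\qquad I_j=(t-2T_j,t-T_j].
$$
Call a flow {\it long} if it arrives at some time $t-u$, with $u\ge T_0$, and has size greater than $u^{1-\delta/4}$. The extra flow, if there is one, is also declared long. Consider the following events:
\begin{enumerate}
\item There are at most $b_0$ long flows.
\item For all $j$, the interval $(t-4T_j,t]$ is regular at scale $T_j$.
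\item For all $j$, the flows that arrive in $(t-4T_j,t]$ with a size in $(b_j,4T_j^{1-\delta/4}]$ have total size at most $8KAT_jb_j^{-\delta}$.
\end{enumerate}
Apart from the extra flow, the number of long flows is a Poisson variable. By (\ref{eq:moment}) and the inequality $(1-\delta/4)(1+\delta)\ge1+\delta/2$, its mean is at most $KA\int_{T_0}^\infty u^{-1-\delta/2}du\le1$. So the first event fails with probability at most $e^{-\sqrt{b_0}}$. The second is handled by Lemma 2. For the third, the mean total size is at most $m=4KAT_jb_j^{-\delta}$ by (\ref{eq:moment}). Applying (\ref{eq:chernoff}) with $z=m$ bounds the failure probability at index $j$ by $\exp(-T_j^{\delta/4}b_j^{-\delta}/4)\le e^{-\sqrt{b_j}}$. Hence the three events hold except with probability at most
\begin{equation}\label{eq:fail}
3\sum_{j\ge0}e^{-\sqrt{b_j}}\le\exp(-T_0^{\eta/20}).
\end{equation}

Assume that they hold. Call a time $u\in I_j$ {\it quiet} if $Z(X(u))\le T_j^{\delta/8}$. We claim that, for every $j\ge0$, the quiet times fill at least half of $I_j$. This is clear for all large $j$, since the network is then empty during $I_j$. Suppose that the claim holds for all indices greater than $j$.

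Let $i>j$. By (\ref{eq:Z}), a flow present throughout $I_i$ receives an amount of service at least
$$
\frac{T_i^{1-\delta/8}}{2A}>(4T_i)^{1-\delta/4}.
$$
So every flow that arrives during $I_{i+1}$ and is not long has left by the end of $I_i$.

Now pick a quiet time $s\in I_{j+1}$. By the previous remark, the flows present at time $s$ that are not long arrived during $I_{j+1}$ or $I_{j+2}$. Each has size at most $8T_j^{1-\delta/4}$, and by (\ref{eq:Z}) there are at most $A(2T_j)^{\delta/8}$ of them. Their total size is thus at most $CT_j^{1-\delta/8}\le CT_jb_j^{-\delta}$.

Apply Lemma 3 at scale $T_j$ to the longest interval $J=(s,s']$ such that $s'\le t-T_j$ and $s'-s$ is a multiple of $b_j^4$. The long flows are those defined above. Among the others, those that arrive during $J$ with size at most $b_j$ are short, and the rest are medium. The last estimate and the third event give $M\le CT_jb_j^{-\delta}$. Since $2K\omega=\delta/8$, the times of $I_j$ that are not quiet have measure at most
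$$
b_j^4+CT_jb_j^{-\delta}/\epsilon.
$$
By (\ref{eq:T0}), this is at most $T_j/2$. The claim follows by downward induction.

In particular, $I_0$ contains a quiet time, at which there are at most $AT_0^{\delta/8}$ flows. By regularity, at most $CT_0$ flows arrive between that time and $t$. Hence $|X(t)|\le CT_0$. In view of (\ref{eq:T0}) and (\ref{eq:fail}), this proves (\ref{eq:main}) at time $t$, with $\beta=30/(\eta\delta)$.

It remains to prove stability, for the network without extra flow. By (\ref{eq:main}), there is $m$ such that $\PP(|X(t)|\le m)\ge1/2$ for all $t$. While $|X|\le m$, each flow is served at rate at least $r=1/(A(1+Am)^K)$, so a flow of size $\sigma$ spends at most $\sigma/r$ time units in such states. Choose $L$ such that
$$
\sum_k\lambda_k\E[\sigma_k;\,\sigma_k>L]\le r/4.
$$
The expected time in $[0,t]$ during which there are at most $m$ flows, all of size at most $L$, is then at least $t/4$. From any such state, the network is empty $L/r$ time units later if no flow arrives in the meantime, which has probability at least $e^{-KAL/r}$. The expected fraction of $[0,t]$ during which the network is empty therefore stays bounded away from 0. By the renewal-reward theorem, the mean cycle is finite. Letting $t\to\infty$ in (\ref{eq:main}) gives the bound in steady state.
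\ep

\section{Throughput performance}

We now turn to the service received by the flows, first below capacity and then at an arbitrary load.

\paragraph{Flow durations}
Let $D$ be the duration of a flow of given size $\sigma>0$ that joins a given link, either at a given time or in steady state. Since arrivals are Poisson, the latter case gives the law of the duration of a typical flow, conditionally on its size. We always have $D\ge\sigma$.

\begin{theorem}
Under the assumptions of Theorem 1, let $\beta'=3K\beta$. There is $C=C(K,\delta,A)$ such that, for every link and every size $\sigma$,
$$
\PP(D>n\sigma)\le\exp(-n^{1/\beta'})\qquad\mbox{for all }n\ge C\epsilon^{-\beta'}.
$$
\end{theorem}

\bp
Let the flow arrive at time $t$, and treat it as the extra flow of Theorem 1. Put $m=n^{1/(2K)}$. By (\ref{eq:Z}), for $n\ge C$, the flow is served at rate at least $2/n$ whenever $|X|\le m$. If $D>n\sigma$, then $|X|>m$ during at least half of the interval $[t,t+n\sigma]$. Markov's inequality and (\ref{eq:main}) give
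$$
\PP(D>n\sigma)\le2\sup_u\PP(|X(u)|>m)\le2\exp(-m^{1/\beta})\le\exp(-n^{1/\beta'}).
$$
The probability of $\{D>n\sigma\}$ given the state found on arrival is a bounded function of that state. The bound thus passes to the steady state by convergence in total variation.
\ep

Integrating the two tail bounds, we obtain for every $p\ge1$
$$
\E\big[|X|^p\big]\le C_p\,\epsilon^{-p\beta},\qquad \sigma^p\le\E[D^p]\le C_p\,\epsilon^{-p\beta'}\sigma^p,
$$
where $C_p$ depends only on $p$, $K$, $\delta$ and $A$. In \cite{BF10}, the mean throughput $\gamma_k$ of link $k$ is the mean size of its flows divided by their mean duration; it is computed there for one link and simulated for a few small networks. Taking $p=1$ shows that on every conflict graph, in units of the physical rate,
$$
\gamma_k\ge\epsilon^{\beta'}/C_1.
$$
Moreover, the duration of a typical flow at link $k$ has a finite moment of order $p$ if and only if $\sigma_k$ does. Subject to (\ref{eq:moment}), this is true however heavy the tails are at the other links.

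\paragraph{Overload}
Let $B(t)$ be the backlog, that is, the total residual size of the flows present at time $t$, measured in transmission time. Minimizing $B(t)$ amounts to maximizing the total service delivered by time $t$, including the service given to unfinished flows. The number $\kappa$ defined in (\ref{eq:kappa}) is positive exactly when the load exceeds 1.

\begin{theorem}
Let the load be arbitrary, and assume only that the sizes have finite means. Under flow-aware CSMA, $B(t)/t\to\kappa$ almost surely. Under any scheduling policy, even one that knows the future, $\liminf_{t\to\infty}B(t)/t\ge\kappa$ almost surely.
\end{theorem}

\bp
Under any policy, the fractions of $[0,t]$ during which the links are active form a vector $\phi\in\mathcal C$. By the strong law of large numbers, the flows that arrive at link $k$ by time $t$ have total size $\rho_kt+o(t)$. Hence
$$
B(t)\ge t\sum_k(\rho_k-\phi_k)^+-o(t)\ge\kappa t-o(t).
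$$

For the upper bound, take $\omega=1$, and note that Lemmas 2 and 3 do not use (\ref{eq:moment}). By the Borel--Cantelli lemma, almost surely $(0,4T]$ is regular at scale $T$ for all large integers $T$. Apply Lemma 3 (a) with $s=0$ and $s'=b^4\lceil T/b^4\rceil=T+o(T)$. We take no long flows, and declare medium all flows of size greater than $b$. Since $b\to\infty$, the strong law gives $M=o(T)$. Thus $B(s')\le\kappa T+o(T)$. The backlog decreases at rate at most $K$, so the same bound holds for $B(t)$ when $T-1<t\le T$.
\ep

\section{Conclusion}

Under time-scale separation and with Poisson arrivals, flow-aware CSMA offers much more than stability. On any finite conflict graph, and for any flow sizes with a finite moment of order greater than 1, congestion is at most polynomial in the inverse of the spare capacity, and the duration of a flow is proportional to its size up to a factor with finite moments of all orders. Above capacity, the algorithm delivers as much transmission time as any scheduler. None of this requires knowledge of the load or of the topology.

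Several questions remain. The exponent $\beta$ comes from a compactness argument, and all we know of its best value is that it is at least $K-1$. Finding the exact exponent of a given graph is open. We also do not know whether the mean number of flows is finite when the sizes merely have a finite mean, or whether it admits a bound that depends on their distributions through the means alone. Finally, our results say nothing about collisions, or about the model without time-scale separation.

\appendix

\section*{Appendix}

\section*{Proof of Proposition 1}

In both cases, Theorem 1 shows that the steady state exists and that $|X|$ has finite moments.

(a) The process $X(t)$ is Markov. Balancing the transitions of $X_k$ between $n-1$ and $n$ gives $\rho_k\PP(X_k=n-1)=\E[\phi_k(X);\,X_k=n]$. With the convention $0\log0=0$, it follows that
$$
\E[\phi_k(X)]=\rho_k,\qquad \E[\phi_k(X)\log X_k]=\rho_k\E[\log(1+X_k)].
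$$
The entropy of $p(x)$ equals $\log Z(x)-\sum_k\phi_k(x)\log x_k$, and is at most $K\log2\le K$. Let $Y=\prod_{k=1}^d(1+X_k)$, so that $Z(X)=X_0+Y\ge\max(1+X_0,Y)$. Since $\rho_k\le1/2$,
$$
\E[\log\max(1+X_0,Y)]\le K+\frac12\E[\log(1+X_0)+\log Y].
$$
Equivalently, $\E|\log(1+X_0)-\log Y|\le2K$. By Markov's inequality, $1+X_0\ge e^{-16K}Y$ with probability at least $7/8$.

For a leaf $k$, we have $1-\phi_0(x)-\phi_k(x)=(1-\phi_0(x))/(1+x_k)$, and hence
$$
\E\left[\frac{1-\phi_0(X)}{1+X_k}\right]=\epsilon.
$$
Let $G$ be the event that $1+X_k\le1/(4d\epsilon)$ for some leaf $k$. Summing over the leaves gives $\E[1-\phi_0(X);\,G]\le1/4$. As $\E[1-\phi_0(X)]\ge1/2$, the complement of $G$ has probability at least $1/4$, and on it $Y\ge(4d\epsilon)^{-d}$. This proves (a) with $c=e^{-16K}(4d)^{-d}$.

(b) Start from the steady state and let $j$ be a large integer. The number of flows of size greater than $1+j^d$ that arrive at leaf $k$ during $[0,1]$ is Poisson with mean $\lambda_k(1+j^d)^{-a}$. With probability at least $\exp(-c''j\log j)$, for some constant $c''$, every leaf receives $j$ such flows. These flows stay until time $1+j^d$.

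During $[1,1+j^d]$, each flow at the center is then served at rate $1/Z(X)\le(1+j)^{-d}$, and receives less than one unit of service. Since sizes are at least 1, all flows that reach the center during this interval are still present at its end. Their number is independent of the arrivals at the leaves, and exceeds $\lambda_0j^d/2$ with probability at least $1/2$. Therefore
$$
\PP(X_0>\lambda_0j^d/2)\ge\frac12\exp(-c''j\log j).
$$
Taking $j=\lceil(2n/\lambda_0)^{1/d}\rceil$ proves (b).
\ep

\begin{thebibliography}{99}

\bibitem{A03}
S.~Asmussen, {\it Applied Probability and Queues}, 2nd edition, Springer, 2003.

\bibitem{BF10}
T.~Bonald, M.~Feuillet, On the stability of flow-aware CSMA, arXiv:1003.5068, 2010.

\bibitem{BF12}
T.~Bonald, M.~Feuillet, Performance of CSMA in multi-channel wireless networks, arXiv:1011.5317, 2010.

\bibitem{BBL10}
N.~Bouman, S.~Borst, J.~van Leeuwaarden, Stability of random admissible-set scheduling in spatially continuous wireless systems, arXiv:1012.3364, 2010.

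\bibitem{BBL13}
N.~Bouman, S.~Borst, J.~van Leeuwaarden, Delay performance and mixing times in random-access networks, arXiv:1305.3774, 2013.

\bibitem{C15}
G.~Craciun, Toric differential inclusions and a proof of the global attractor conjecture, arXiv:1501.02860, 2015.

\bibitem{CNP13}
G.~Craciun, F.~Nazarov, C.~Pantea, Persistence and permanence of mass-action and power-law dynamical systems, {\it SIAM Journal on Applied Mathematics} 73, 2013.

\bibitem{GBW14}
J.~Ghaderi, S.~Borst, P.~Whiting, Queue-based random-access algorithms: fluid limits and stability issues, {\it Stochastic Systems} 4, 81--156, 2014.

\bibitem{GJS12}
J.~Ghaderi, T.~Ji, R.~Srikant, Flow-level stability of wireless networks: separation of congestion control and packet scheduling, arXiv:1209.5464, 2012.

\bibitem{JMMT10}
K.~Jagannathan, M.~Markakis, E.~Modiano, J.~N.~Tsitsiklis, Queue length asymptotics for generalized max-weight scheduling in the presence of heavy-tailed traffic, arXiv:1007.4286, 2010.

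\bibitem{JW10}
L.~Jiang, J.~Walrand, A distributed CSMA algorithm for throughput and utility maximization in wireless networks, {\it IEEE/ACM Transactions on Networking} 18, 2010.

\bibitem{O26}
OpenAI, Boundedness and persistence of weakly reversible mass-action systems, preprint, 2026 (cited from memory).

\bibitem{SS12}
D.~Shah, J.~Shin, Randomized scheduling algorithm for queueing networks, {\it Annals of Applied Probability} 22, 2012.

\bibitem{SW11}
D.~Shah, D.~Wischik, Fluid models of congestion collapse in overloaded switched networks, {\it Queueing Systems} 69, 2011.

\bibitem{SV19}
D.~Straszak, N.~K.~Vishnoi, Maximum entropy distributions: bit complexity and stability, {\it Conference on Learning Theory}, 2019.

\bibitem{TE92}
L.~Tassiulas, A.~Ephremides, Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks, {\it IEEE Transactions on Automatic Control} 37, 1992.

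\end{thebibliography}

\end{document}
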